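# Backpropagation Through Time on a Corrugated Critic Reproduces Bootstrapping, and Can Diverge

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fairbank, Alonso and Prokhorov showed that one value-gradient learning algorithm, VGLΩ(1), is backpropagation through time (BPTT) on a greedy policy. It therefore converges under smoothness conditions on that policy, whereas its bootstrapping relatives can diverge. We show that the equivalence extends much further, and that the convergence does not.**

**Take a smooth, fully actuated, finite-horizon problem, and a compact set of weights for which the greedy actions from a given start state are unique and non-degenerate. We add to the critic a ripple with arbitrarily small values and value-gradients. This makes BPTT reproduce VGLΩ(λ) for any chosen λ∈(0,1), or Dual Heuristic Programming (DHP), to any accuracy and up to a rescaling of the learning rate.**

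**On those authors' own two-step problem, we give an analytic critic, linear in one weight and able to represent the optimal value function, for which DHP converges. Yet VGLΩ(1) diverges at every learning rate, from every weight outside an arbitrarily small interval. For fixed periodic ripples on that problem, we identify the effective λ as the fraction of states that the greedy policy reaches non-degenerately, and we determine the order of the worst-case safe learning rate when the policy is smooth.**

***Index Terms*—Adaptive Dynamic Programming, Value-Gradient Learning, Backpropagation Through Time, Bootstrapping, Divergence**

## I. Introduction

Adaptive Dynamic Programming trains a controller by way of a learned estimate of future cost. We consider deterministic problems of fixed duration $T$, with states $x_t\in\mathbb R^n$, actions $u_t\in\mathbb R^m$, model $x_{t+1}=f_t(x_t,u_t)$ and total cost

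$$J=\sum_{t<T}U_t(x_t,u_t)+U_T(x_T).$$

A *critic* is a family of scalar functions $\widetilde J_t(x,w)$, $1\le t\le T$, with weight vector $w$. Its *greedy policy* $\pi_t(x,w)$ selects a global minimiser over $u$ of

$$\widetilde Q_t(x,u,w)=U_t(x,u)+\widetilde J_{t+1}(f_t(x,u),w).\tag{1}$$

Following this policy gives a cost $J(x_0,w)$. All models, costs and critics in this paper are smooth, meaning $C^\infty$.

Dual Heuristic Programming (DHP) [2] trains the *value-gradient* $\widetilde G_t=\nabla_x\widetilde J_t$. The algorithm VGL(λ) [1], [3] adds a bootstrapping parameter like that of TD(λ) [4]. With a greedy policy, these methods can diverge [1], [5].

Fairbank, Alonso and Prokhorov [1] proved that one member of the family, VGLΩ(1), coincides with backpropagation through time (BPTT) [6] applied to the greedy policy. They deduced convergence when $\partial\pi/\partial w$ always exists, $J$ is sufficiently smooth and the learning rate is sufficiently small.

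We ask whether the equivalence can be extended to $\lambda<1$, and whether the hypotheses for convergence can be relaxed. There are four results.

1. **The equivalence extends.** On a compact set of unique, non-degenerate greedy trajectories, with full actuation or a constant input matrix, a small ripple turns BPTT into a bootstrapped update, up to an arbitrarily small error (Theorem 1). With full actuation this includes DHP. For a single start state, it also includes VGLΩ(λ) for every $\lambda\in(0,1)$ (Corollary 1).
2. **VGLΩ(1) can diverge where DHP converges.** This happens in the two-step environment of [1], although with probability one every update is the exact negative gradient of the sampled trajectory's cost (Theorem 2).
3. **The effective λ has a geometric meaning.** In that environment, with Gaussian start states and any fine periodic ripple, it is the fraction of states reached non-degenerately. The averaged update can diverge even when $\widetilde Q$ is strictly convex in the action and the policy is continuous (Theorem 3).
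4. **Smooth policies can need very small learning rates.** In the same setting, the worst-case safe learning rate has the order of the smallest curvature of $\widetilde Q$ (Theorem 4).

None of this contradicts [1]. Our divergent critics violate its differentiability hypothesis, in Theorems 2 and 3 only on a null set.

Several ingredients are known. Fairbank [3] noted that the greedy policy need not be differentiable at ties. Suh et al. [7] showed that discontinuous dynamics bias pathwise gradients, and that stiff dynamics cause a similar "empirical bias" in finite samples; see also [8], [9]. Empirical bias is the mechanism behind our Theorem 4(b). Alberti [10] proved that an arbitrary vector field agrees with a gradient outside a set of small measure. Our ripples borrow the corrugations and rank-one decompositions of Nash and Kuiper [11], [12].

To our knowledge, it has not previously been shown that the bias created by a smooth critic is precisely bootstrapping, or that VGLΩ(1) can diverge at arbitrarily small learning rates. Both [1] and [5] report that their constructions could not make it diverge.

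Section II defines the algorithms, and Section III proves the extended equivalence. Section IV gives the divergence example. Section V examines the boundary of the convergence theorem, and Section VI concludes.

## II. The VGL(λ), DHP and BPTT Weight Updates

We use the ordinary Jacobian convention. Along a greedy trajectory, put

$$F_t=\frac{\partial f_t}{\partial x},\quad B_t=\frac{\partial f_t}{\partial u},\quad H_t=\nabla_u^2\widetilde Q_t,\quad N_t=\frac{\partial(\nabla_u\widetilde Q_t)}{\partial x},\quad \Phi_t=\frac{\partial\widetilde G_t}{\partial w}.$$

Call the trajectory *regular* if every $H_t$ is positive definite. The closed-loop Jacobian and the special weighting of [1] are then

$$A_t=F_t-B_tH_t^{-1}N_t,\qquad \Omega_{t+1}=B_tH_t^{-1}B_t^T.\tag{2}$$

### A. Value-Gradient Learning

Define the one-step errors

$$d_t=\nabla_xU_t+F_t^T\widetilde G_{t+1}-\widetilde G_t\quad(1\le t<T),\qquad d_T=\nabla U_T-\widetilde G_T.$$

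As in [1, Sec. IV], the critic at time $T$ may be learned too. Let $e_t$ be the target value-gradient minus $\widetilde G_t$. Since $\nabla_u\widetilde Q_t=0$ at a greedy action, the target recursion [1, eq. (5)] becomes

$$e_T=d_T,\qquad e_t=d_t+\lambda A_t^Te_{t+1}.\tag{3}$$

With weighting matrices $W_t$ and learning rate $\alpha$, the VGL(λ) update is

$$\Delta w=\alpha V(\lambda,W),\qquad V(\lambda,W)=\sum_{t=1}^T\Phi_t^TW_te_t.\tag{4}$$

DHP is the case $\lambda=0$, and VGLΩ(λ) is the case $W=\Omega$.

We also need a version with one bootstrapping matrix $\Lambda_t$ per time step:

$$V[\Lambda]=\sum_{t=1}^T\Phi_t^T\Lambda_t\Omega_te_t,\qquad e_T=d_T,\quad e_t=d_t+A_t^T\Lambda_{t+1}^Te_{t+1}.\tag{5}$$

In particular, $V[\lambda I]=\lambda V(\lambda,\Omega)$.

### B. The Known Equivalence

By the implicit function theorem, a regular trajectory lies on a smooth branch of trajectories parametrised by $w$. BPTT differentiates the cost along this branch. The result of [1] is

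$$V(1,\Omega)=-\nabla_wJ.\tag{6}$$

To recall why, let $X_t=\partial x_t/\partial w$. The condition $\nabla_u\widetilde Q_t=0$ gives $X_{t+1}=A_tX_t-\Omega_{t+1}\Phi_{t+1}$ and $\nabla_wJ=\sum_tX_t^Td_t$. Substituting (3) with $\lambda=1$ yields (6).

If the greedy actions are unique and $\widetilde Q$ is coercive as in (A1) below, the branch is the greedy policy itself. At a tie, BPTT differentiates whichever branch was selected.

## III. The Relationship of Bootstrapping to BPTT

### A. Assumptions

Fix a critic and a compact set $\mathcal K$ of pairs $(x_0,w)$. We assume the following.

- **(A1)** $\widetilde Q_t\to\infty$ as $|u|\to\infty$, locally uniformly in $(x,w)$. For each pair in $\mathcal K$, the greedy actions are unique and the trajectory is regular.
- **(A2)** For each $t$, either $B_t$ has rank $n$ on all these trajectories, or it is the same non-zero matrix on all of them.

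The problem is *fully actuated* if the first alternative in (A2) holds for every $t$. Let $\mathcal K_t$ be the compact set of pairs $(x_t,w)$ on these trajectories. All $O(\cdot)$ bounds in this section are uniform over $\mathcal K$.

### B. Lemmas about a Corrugated Critic

The first lemma describes the effect of adding a curvature $\Gamma$ to the critic while leaving its gradient alone.

*Lemma 1:* Let $H$ and $\Gamma$ be positive definite. In (2), replace $H$ by $H+B^T\Gamma B$ and $N$ by $N+B^T\Gamma F$. Then $\Omega$ becomes $\Lambda\Omega$ and $A$ becomes $\Lambda A$, where $\Lambda=(I+\Omega\Gamma)^{-1}$.

*Proof:* The matrix $\Omega\Gamma$ is similar to the positive semi-definite matrix $\Gamma^{1/2}\Omega\Gamma^{1/2}$, so $\Lambda$ exists. Write $\widehat H,\widehat N,\widehat\Omega,\widehat A$ for the new matrices. Then

$$(I+\Omega\Gamma)\widehat\Omega=BH^{-1}(H+B^T\Gamma B)\widehat H^{-1}B^T=\Omega.$$

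Also $\widehat N=\widehat HH^{-1}N+B^T\Gamma A$. Hence

$$\widehat A=A-\widehat\Omega\Gamma A=(I-\Lambda\Omega\Gamma)A=\Lambda A.\qquad\blacksquare$$

A function with a very small gradient cannot have curvature $\Gamma$ everywhere. We will arrange that it has this curvature at every state that its own greedy policy visits. We start with a form of Nash's decomposition [11].

*Lemma 2:* Let $\mathcal P$ be a compact set of positive definite matrices, and let $\Xi$ be dense in $\mathbb R^n$. There are finitely many vectors $\xi_i\in\Xi$, a constant $g_0>0$ and smooth functions $g_i\ge g_0$ such that

$$\Gamma=\sum_ig_i(\Gamma)\,\xi_i\xi_i^T$$

for all symmetric $\Gamma$ near $\mathcal P$.

*Proof:* Fix $\Gamma_0\in\mathcal P$. Take the coordinate vectors, together with one sum and one difference for each pair of them. Their outer products span the symmetric matrices and add up to $(2n-1)I$. Multiplying these vectors by $\Gamma_0^{1/2}$ expresses $\Gamma_0$ as a strictly positive combination of outer products that span.

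Both properties survive a small movement of the vectors, so we may take them from $\Xi$. A right inverse of the map $c\mapsto\sum_ic_i\xi_i\xi_i^T$ then supplies affine coefficient functions that are positive near $\Gamma_0$.

A finite partition of unity combines these local decompositions into one with smooth non-negative coefficients near $\mathcal P$. Apply it to $\Gamma-g_0\sum_i\xi_i\xi_i^T$, with $g_0$ small, and add $g_0$ to every coefficient. ∎

Next we define the ripple's profile. For $0<\theta\le\frac12$, let $p_\theta$ be the convolution of $\frac12\operatorname{dist}(y,\mathbb Z)^2$ with a smooth probability density $\rho$ supported in $[-\theta/4,\theta/4]$. Then

$$|p_\theta|\le\tfrac18,\qquad |p_\theta'|\le\tfrac12,\qquad p_\theta''(y)=1-\sum_{k\in\mathbb Z}\rho(y-k-\tfrac12).$$

Say that $y$ is *on a ridge* if $\operatorname{dist}(y,\mathbb Z+\frac12)\le\theta/4$. Off the ridges, $p_\theta''=1$. A second difference of step $b$ equals $\int(|b|-|v|)_+\,p_\theta''(y+v)\,dv$, so

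$$p_\theta(y+b)+p_\theta(y-b)-2p_\theta(y)\le\begin{cases}b^2&\text{always,}\\ \theta^2-\theta/2&\text{if $b=\theta$ and $y$ is on a ridge.}\end{cases}\tag{7}$$

For $1\le t\le T$, let $\Gamma_t(x,w)$ be smooth and positive definite near $\mathcal K_t$. By (A2), the vectors $\xi$ satisfying $B_{t-1}^T\xi\ne0$ on all trajectories from $\mathcal K$ form a dense set. Apply Lemma 2 to this set and to $\Gamma_t(\mathcal K_t)$.

Choose smooth, non-negative, compactly supported functions $a_i(x,w)$ that equal $g_i(\Gamma_t(x,w))$ near $\mathcal K_t$. We suppress the dependence of $a_i$ and $\xi_i$ on $t$. The *corrugated critic* is $\widetilde J_t+r_t$, where

$$r_t(x,w)=\delta^2\sum_ia_i(x,w)\,p_\theta(\xi_i\cdot x/\delta).\tag{8}$$

Uniformly in $(x,w)$ and $\theta$, we have

$$r_t=O(\delta^2),\qquad \nabla_xr_t=O(\delta),\qquad \frac{\partial(\nabla_xr_t)}{\partial w}=O(\delta).\tag{9}$$

*Lemma 3:* Every greedy trajectory of the corrugated critic from $\mathcal K$ has states and actions within $O(\delta)$ of the original trajectory.

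*Proof:* Fix a point of $\mathcal K_t$. At all nearby $(x,w)$, coercivity and uniqueness confine the near-minimisers of $\widetilde Q_t$ to a small ball. Regularity makes $\widetilde Q_t$ strongly convex on that ball. By compactness and the implicit function theorem, $\pi_t$ is therefore unique and Lipschitz near $\mathcal K_t$, and for some $c>0$,

$$\widetilde Q_t(x,u,w)-\widetilde Q_t(x,\pi_t(x,w),w)\ge c\min\{|u-\pi_t(x,w)|^2,1\}.$$

At a corrugated greedy action, the left side is at most $2\sup|r_{t+1}|=O(\delta^2)$. Thus $u=\pi_t(x,w)+O(\delta)$. Induction on $t$ completes the proof. ∎

*Lemma 4:* There is a $\theta>0$ such that, for all small $\delta$, no corrugated greedy trajectory from $\mathcal K$ has $\xi_i\cdot x_t/\delta$ on a ridge, for any $i$ and any $t\ge1$.

*Proof:* Suppose that the greedy action $u$ leads from $x$ to $x'=f_{t-1}(x,u)$, with $\xi_i\cdot x'/\delta$ on a ridge. Let $B=\partial f_{t-1}/\partial u$ at $(x,u)$, and put $v=B^T\xi_i/|B^T\xi_i|^2$. Then $\xi_i\cdot Bv=1$. By Lemma 3 and compactness, $v$ is uniformly bounded.

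We compare $u$ with $u\pm\theta\delta v$. These actions lead to $x'\pm\theta\delta Bv+O(\delta^2)$. By (8) and (9), the values of $r_t$ there are

$$\delta^2\sum_ja_j(x',w)\,p_\theta\big(\xi_j\cdot x'/\delta\pm\theta\,\xi_j\cdot Bv\big)+O(\delta^3).$$

The second difference of the original $\widetilde Q_{t-1}$ over the three actions is $O(\theta^2\delta^2)$. Apply the second case of (7) to term $i$, and the first case to the other terms. The second difference of the corrugated $\widetilde Q_{t-1}$ is then at most

$$\delta^2\big(C\theta^2-g_0\theta/2\big)+O(\delta^3),$$

with $C$ independent of $\theta$ and $\delta$. There are finitely many time steps, so $C$ and $g_0$ may be taken common to all of them.

For $\theta=\min\{\frac12,g_0/(4C)\}$ and small $\delta$, this bound is negative. One of $u\pm\theta\delta v$ is then strictly better than $u$, which is a contradiction. ∎

### C. The Extended Equivalence

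*Theorem 1:* Assume (A1) and (A2), and let $\Gamma_t(x,w)$ be smooth and positive definite near $\mathcal K_t$. For all small $\delta$ there is a smooth perturbation of the critic, satisfying (9), with the following property. Every greedy trajectory from $\mathcal K$ is regular and lies within $O(\delta)$ of the original one, and its BPTT (equivalently, VGLΩ(1)) update direction is

$$V^\delta=V[\Lambda]+O(\delta),\qquad \Lambda_t=(I+\Omega_t\Gamma_t)^{-1}.\tag{10}$$

Here $V[\Lambda]$ and $\Omega_t$ are evaluated for the original critic.

*Proof:* Use (8), with $\theta$ from Lemma 4. At every visited state, all the factors $p_\theta''$ equal $1$. The other terms of $\nabla_x^2r_t$ carry at least one factor of $\delta$. So at those states,

$$\nabla_x^2r_t=\sum_ia_i\xi_i\xi_i^T+O(\delta)=\Gamma_t+O(\delta).$$

By Lemma 3 and (9), the corrugation changes $F_t$, $B_t$, $d_t$ and $\Phi_t$ by $O(\delta)$. Applying the chain rule to (1) gives

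$$H_t^\delta=H_t+B_t^T\Gamma_{t+1}B_t+O(\delta),\qquad N_t^\delta=N_t+B_t^T\Gamma_{t+1}F_t+O(\delta).$$

Hence the trajectory is regular. By Lemma 1,

$$\Omega_t^\delta=\Lambda_t\Omega_t+O(\delta),\qquad A_t^\delta=\Lambda_{t+1}A_t+O(\delta).$$

Substituting these into (3) and (4), with $\lambda=1$, gives (5) up to $O(\delta)$. ∎

*Corollary 1:* Assume (A1) and full actuation.

(a) Suppose that $\Omega_t$, on the trajectories from $\mathcal K$, is a smooth function of $(x_t,w)$. Then for every $\lambda\in(0,1)$ there are corrugations with

$$V^\delta=\lambda V(\lambda,\Omega)+O(\delta).$$

(b) Let $W_t(x,w)$ be any smooth positive definite weighting, and let $\varepsilon>0$. There are $M>0$ and a corrugation, with all three quantities in (9) smaller than $\varepsilon$, such that $|MV^\delta-V(0,W)|<\varepsilon$ on $\mathcal K$.

*Proof:* For (a), take $\Gamma_t=(\lambda^{-1}-1)\Omega_t^{-1}$, which gives $\Lambda_t=\lambda I$.

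For (b), take $\Gamma_t=MW_t^{-1}$. As $M\to\infty$, we have $\Lambda_t\to0$ and

$$M\Lambda_t\Omega_t=M(\Omega_t^{-1}+MW_t^{-1})^{-1}\to W_t$$

uniformly. So $MV[\Lambda]\to V(0,W)$. Choose $M$ first and then $\delta$. ∎

The hypothesis of (a) holds whenever there is a single start state, since $\Omega_t$ is then a smooth function of $w$. It also holds for arbitrary start states when $f_t=b_t(x)+Bu$ and $U_t=q_t(x)+\frac12u^TRu$, with $B$ and $R$ constant. In that case $\Omega_t=B(R+B^T\nabla_x^2\widetilde J_tB)^{-1}B^T$.

### D. Discussion

By (9), the corrugation barely changes the critic's values, its value-gradients, or their dependence on the weights. The trajectories and their costs also barely change. Nevertheless, BPTT on the corrugated critic behaves like a different algorithm.

In one dimension, the corrugated greedy policy is a fine staircase with sloping treads. The treads carry a fraction $\lambda$ of the policy's variation, and the jumps carry the rest. BPTT sees only the treads, and so loses a factor $\lambda$ at each time step. That is exactly the decay in (3).

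The failure of global differentiability cannot be avoided in Corollary 1. A uniform limit of gradients of $C^1$ functions on a disc is again a gradient. However, the DHP update in [1, Sec. IV-H] is linear with non-real eigenvalues, and so is not a gradient.

## IV. Example Analytical Problem

Theorem 1 concerns compact sets of weights. We now give an explicit example in which the weights escape to infinity.

### A. Environment and Critic Definition

We use the environment of [1, Sec. IV-A], with its constant $k$ equal to $1$:

$$x_{t+1}=x_t+u_t,\qquad J=u_0^2+u_1^2+x_2^2.$$

The optimal value functions at times $0$, $1$ and $2$ are $x^2/3$, $x^2/2$ and $x^2$. Our critic has a single weight:

$$\widetilde J_1=\tfrac12x^2-3wx,\qquad \widetilde J_2=x^2-10wx+r(x,w).\tag{11}$$

When $r=0$, this is the critic of [1, eq. (19)], with $c_1=\frac12$, $c_2=1$, and its two weights set to $3w$ and $10w$.

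### B. Greedy Trajectory and Weight Update

The first greedy action is $u_0=w-x_0/3$, with $\Omega_1=\frac13$ and $\Phi_1=-3$. As a function of the final state $x$,

$$\widetilde Q_1=2(x-z)^2+r(x,w)+\text{const},\qquad z=3w+x_0/3.\tag{12}$$

Write $x_2=z+s$ and $H=H_1$, and let subscripts on $r$ denote derivatives at $(x_2,w)$. Then

$$4s=-r_x,\quad H=4+r_{xx},\quad \Omega_2=\frac1H,\quad A_1=\frac2H,\quad \Phi_2=-10+r_{xw}.$$

The second action is $u_1=2w-x_0/3+s$. The greedy conditions $\widetilde G_{t+1}=-2u_t$ give

$$d_1=2u_0-2u_1=-2w-2s,\qquad d_2=2x_2+2u_1=10w+4s.\tag{13}$$

The cost and the update direction are therefore

$$J-\tfrac13x_0^2=14w^2+10ws+2s^2=\tfrac32w^2+2\big(s+\tfrac52w\big)^2,\tag{14}$$

$$V(\lambda,W)=-3W_1\Big(d_1+\frac{2\lambda}Hd_2\Big)+\Phi_2W_2d_2.\tag{15}$$

As a check, $r=0$ gives $V(1,\Omega)=-28w=-\partial J/\partial w$, in agreement with (6).

### C. Divergence of VGLΩ(1) and Convergence of DHP

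Take $0<\varepsilon\le\frac1{10}$ and

$$r(x,w)=w\,\varepsilon^3\cos(x/\varepsilon^2).\tag{16}$$

The critic is analytic and linear in $w$, and at $w=0$ it equals the optimal value function. Its feature has changed by at most $\varepsilon^3$ in value and $\varepsilon$ in slope. Let $w_j$ denote the weight after $j$ updates.

*Theorem 2:* For the critic (11) with the ripple (16), parts (a) and (b) hold for any sequence of start states and any tie-breaking rule.

(a) If $|w_0|\ge150\varepsilon$, then for every $\alpha>0$ and every $\lambda\in[0,1]$, VGLΩ(λ) has $|w_j|\ge(1+\alpha)^j|w_0|$. In particular, the cost under VGLΩ(1) tends to infinity.

(b) For every $w_0$ and $0<\alpha\le\frac1{96}$, DHP with $W_t=1$ has $|w_j|\le(1-92\alpha)^j|w_0|$.

(c) In (a), let the start states be drawn independently from a distribution without atoms. Then with probability one, at every iteration, $J(x_0,\cdot)$ is smooth near the current weight and the VGLΩ(1) update is exactly $-\alpha\,\partial J/\partial w$.

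*Proof:* Put $\sigma=\varepsilon\sin(x_2/\varepsilon^2)$, so that $|\sigma|\le0.1$, $4s=w\sigma$ and $\Phi_2=-10-\sigma$. By (13) and (15),

$$V(\lambda,\Omega)=w\Big[2+\frac\sigma2-\frac{(10+\sigma)(10+\sigma+2\lambda)}H\Big],\tag{17}$$

$$V(0,I)=-w\,\big[94+18.5\sigma+\sigma^2\big].$$

The last bracket lies between $92$ and $96$, which proves (b).

For (a), there is a point within $\pi\varepsilon^2$ of $z$ at which $r=-|w|\varepsilon^3$. Comparing $x_2$ with this point in (12) gives

$$2s^2+w\varepsilon^3\cos(x_2/\varepsilon^2)\le2\pi^2\varepsilon^4-|w|\varepsilon^3.$$

Hence, when $|w|\ge150\varepsilon$,

$$H=4-\frac w\varepsilon\cos(x_2/\varepsilon^2)\ge4+\frac{|w|}\varepsilon-2\pi^2\ge134.$$

The bracket in (17) is then at least $1.95-(10.1)(12.1)/134>1$. Induction gives the growth of $|w_j|$, and (14) gives the growth of the cost.

For (c), we show that the greedy action is unique unless $z\in\pi\varepsilon^2\mathbb Z$. Suppose that $z$ lies strictly between consecutive points $c$ and $c'$ of this lattice. The ripple is even about both points. Any $x$ outside $[c,c']$ is therefore strictly improved by reflection in the nearer endpoint, so all minimisers lie in $[c,c']$.

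On that interval, the derivative of (12) is strictly convex or strictly concave, so it has at most two zeros. Two minimisers would force a third zero between them. The minimiser is thus unique.

The exceptional event has probability zero at each of countably many iterations. Since $H\ge134$, equation (6) applies. ∎

This reverses the comparison made in [1] on the same environment. Because the update has the wrong sign, no adaptation of a positive learning rate can help.

### D. Other Weightings

If the terminal critic is fixed and inexact, then changing $W_t$ cannot help either, even at $\lambda=1$.

*Proposition 1:* Let $x_0=0$, keep $\widetilde J_1$, and take $\widetilde J_2=-\frac23x^2-\varepsilon^3\cos(x/\varepsilon^2)$ with $\varepsilon=\frac1{40}$. Then $w=0$ gives the optimal trajectory. However, $V(\lambda,W)/w\ge4W_1$ for all $|w|\ge1$, all $\lambda\in[0,1]$ and all $W_1,W_2\ge0$.

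*Proof:* Now $\widetilde Q_1=\frac13(x-3w)^2-\varepsilon^3\cos(x/\varepsilon^2)+\text{const}$, so $w=0$ gives $u_0=u_1=0$. Write $x_2=3w+s$. Comparison with the nearest trough gives $|s|\le\pi\varepsilon^2<0.002$ and $H\ge\frac23+40-\pi^2/3>37$. Equations (13) and (15) still hold, now with $\Phi_2=0$. Therefore $V/w\ge3W_1(1.996-20.016/37)\ge4W_1$. ∎

## V. The Boundary of the Convergence Theorem

We now consider every periodic ripple that is independent of the weight. In (11), take

$$r=4\delta^2p(x/\delta),$$

where $p$ is any smooth function of period $1$. Let $x_0$ be standard normal.

### A. The Effective Bootstrapping Parameter

Put $\zeta=z/\delta$, $Y=x_2/\delta$ and $h(y)=y+p'(y)$. By (12), $Y$ minimises $\frac12(y-\zeta)^2+p(y)$. Thus $h(Y)=\zeta$, $s=-\delta p'(Y)$ and $H=4h'(Y)$. Writing $L=1/h'(Y)$, the VGLΩ(1) direction (15) is

$$V=2w+2s-3L(10w+4s).\tag{18}$$

Let $S$ be the set of points $y$ that have $h'(y)>0$ and are global minimisers for $\zeta=h(y)$. This set has period $1$. Define $\lambda_p$ to be the Lebesgue measure of $S\cap[0,1)$. It is the fraction of final states that the greedy policy reaches non-degenerately.

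*Lemma 5:* For each $w$, the trajectory is almost surely unique and regular. For every non-negative measurable $\varphi$ of period $1$, the expectation $\mathbb E\varphi(Y)$ lies between $1-3\delta$ and $1+3\delta$ times

$$\int_{S\cap[0,1)}\varphi(y)\,h'(y)\,dy.$$

In particular, $|\mathbb EL-\lambda_p|\le3\delta$.

*Proof:* Adding the minimality inequalities for two values of $\zeta$ shows that minimisers are non-decreasing in $\zeta$. Ties therefore occur at only countably many $\zeta$. The critical values of $h$ form a null set, by Sard's theorem. This proves the first claim.

Each fibre of $h$ in $S$ is discrete. So, after a countable set is removed, $h$ maps $S$ bijectively onto a set of full measure. Let $\nu$ be the density of $\zeta$. Changing variables and using $h(y+1)=h(y)+1$ gives

$$\mathbb E\varphi(Y)=\int_{S\cap[0,1)}\varphi(y)\,h'(y)\sum_{k\in\mathbb Z}\nu(h(y)+k)\,dy.$$

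The sum differs from $\int\nu=1$ by at most $\int|\nu'|$. Since $\zeta$ is normal with standard deviation $1/(3\delta)$, this equals $6\delta/\sqrt{2\pi}<3\delta$. Finally, take $\varphi=1/h'$ on $S$. ∎

*Theorem 3:* In this setting the following hold, with implied constants depending only on $p$.

(a) The expected cost $\bar J(w)=\mathbb EJ$ is analytic, and $\bar J'(w)=28w+O(\delta)(1+|w|)$.

(b) The expected VGLΩ(1) direction is

$$\mathbb EV=(2-30\lambda_p)\,w+O(\delta)(1+|w|).$$

Its leading term is the bootstrapped update (5) for the ripple-free critic, with $\Lambda_1=1$ and $\Lambda_2=\lambda_p$.

(c) If $\lambda_p<\frac1{15}$, there is a constant $C_p$ such that, for small $\delta$, the iteration $w\leftarrow w+\alpha\mathbb EV$ diverges for every $\alpha>0$ and every $|w_0|\ge C_p\delta$.

(d) We have $\lambda_p=1$ if and only if $h'>0$ almost everywhere. Every value in $(0,1]$ is attained by a ripple for which $\widetilde Q$ is strictly convex in the action and the greedy policy is continuous.

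*Proof:* The quantity $s$ is a function of $z$ alone and is bounded by $O(\delta)$. So $\mathbb Es$ and $\mathbb Es^2$ are Gaussian convolutions of bounded functions. They are analytic in $w$, and they and their first derivatives are $O(\delta)$. Part (a) now follows from (14).

The estimate in (b) follows from (18) and Lemma 5. With $r=0$, equation (5) gives $(2-5\lambda_p)w-25\lambda_pw$, which is the stated leading term.

For (c), part (b) gives $\mathbb EV/w\ge1-15\lambda_p>0$ when $\delta$ is small and $|w|\ge C_p\delta$.

For (d), if $\lambda_p=1$ then $h'>0$ almost everywhere, by the definition of $S$. Conversely, that condition gives $h'\ge0$ everywhere by continuity. Whenever $h'\ge0$, every stationary point is a minimiser, so $S=\{h'>0\}$.

Given $\lambda\in(0,1]$, take an open, dense, periodic set with measure $\lambda$ per period. For $\lambda<1$, the complement of a fat Cantor set will do. Choose a smooth periodic $\psi\ge0$ of mean $1$ that is positive exactly on this set, and let $p$ be a periodic solution of $p''=\psi-1$. Then $h'=\psi$, so $\lambda_p=\lambda$. Density makes $h$ strictly increasing, so (12) is strictly convex and $Y=h^{-1}(\zeta)$ is continuous. ∎

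Jumps are therefore not needed for divergence. The policy in (d) is a continuous "devil's staircase". Moreover, replacing that $p$ by $(1-\tau)p$ gives $h'\ge\tau$ for any $\tau\in(0,1)$. The divergent critic is thus a $C^\infty$ limit of critics whose greedy policies are smooth everywhere.

### B. Learning Rates When the Policy Is Smooth

Suppose now that $\tau\le h'\le60$, where $0<\tau\le\frac16$, and that $\delta\le\frac1{100}$. Then $4\tau\le H\le240$, the derivative $\partial\pi/\partial w$ always exists, and $J$ is smooth. We run VGLΩ(1) with one independent standard normal start state per update.

*Theorem 4:* Under these conditions, the following hold.

(a) For every such ripple and every $0<\alpha\le\tau/200$,

$$\mathbb Ew_j^2\le(1-41\alpha)^jw_0^2+4\delta^2.$$

(b) For each $\tau$ there is such a ripple with the following property. For every $\alpha>0$ and $|w_0|\ge4\delta$, with probability at least $\frac12$,

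$$|w_j|\ge(1+\alpha)^j|w_0|\quad\text{for all }j\le\frac1{6\tau}.$$

So keeping $|w_j|\le2|w_0|$ throughout, with probability greater than $\frac12$, requires $\alpha\le12\tau$.

*Proof:* The function $p'$ has a zero in each period and satisfies $p''\ge-1$. Hence $|p'|\le1$ and $|s|\le\delta$. Here $\lambda_p=1$, so Lemma 5 gives $0.97\le\mathbb EL\le1.03$. Also $L\le1/\tau$, so $\mathbb EL^2\le1.03/\tau$. From (18),

$$w\,\mathbb EV\le-27w^2+15\delta|w|\le-26w^2+57\delta^2,$$

$$\mathbb EV^2\le(|w|+\delta)^2\,\mathbb E(2+30L)^2\le2110\,(w^2+\delta^2)/\tau.$$

For $\alpha\le\tau/200$, these give

$$\mathbb E(w+\alpha V)^2\le(1-41\alpha)w^2+125\alpha\delta^2.$$

Iterating proves (a).

For (b), take $h'=\tau+(60-\tau)\chi$. Here $\chi$ is a smooth periodic bump with $0\le\chi\le1$ and mean $(1-\tau)/(60-\tau)$, chosen so that $0<\chi<1$ on a set of measure at most $\tau/60$ per period. Then $h'$ has mean $1$, so it arises from a periodic $p$.

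Over one period, the integral of $h'$ on $\{h'<60\}$ is at most $2\tau$. By Lemma 5, whatever the current weight, $L=\frac1{60}$ with probability at least $1-3\tau$. In that event (18) gives $V=1.5w+1.8s$, so $V/w\ge1$ whenever $|w|\ge4\delta$. A union bound over $\lfloor1/(6\tau)\rfloor$ updates proves the growth estimate.

The last claim follows from $(1+\alpha)^j\ge1+\alpha j$ and $\lfloor1/(6\tau)\rfloor\ge1/(12\tau)$. ∎

## VI. Conclusions

Under the conditions of Corollary 1, BPTT on a slightly corrugated critic reproduces DHP and every VGLΩ(λ) to arbitrary accuracy. Being a BPTT update is therefore not, in itself, what protects VGLΩ(1) from divergence. The protection comes from the regularity of the greedy policy. In the two-step problem of [1], differentiability with probability one does not provide it, even together with an analytic expected cost and a strictly convex $\widetilde Q$.

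Our results concern the exact greedy policy (1). They do not cover the explicit continuous-time policy used in the neural-network experiments of [1]. For under-actuated systems we obtain only the matrix form (5) of bootstrapping. We have not shown that trained neural networks develop such ripples. Theorem 3 suggests testing this by measuring the fraction of states that their greedy policies can reach.
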